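# Stable personalization without filter bubbles in collaborative filtering with similarity bias just above one

Claude

*Autonomous unpublished manuscript*

**Abstract.** A recommendation algorithm should show different users different things without confining anyone to a few items. We ask whether user–user collaborative filtering can keep doing both when it is fed with the clicks it generates. We work in the model of Bellina *et al.*, which has a similarity bias $\alpha$ and a popularity bias $\beta$, and for which three stable phases were reported: disorder, consensus and polarization. We prove that there is a fourth. For every $\beta>2$ and every $\alpha>1$ close enough to $1$, infinitely many very large systems, with as many users as items, converge with positive probability to a linearly stable state that is both personalized and diverse. In this state every user clicks on every item, no item takes more than a small share of a user's clicks, and the click distributions of any two users are at total variation distance close to $1$. The construction uses Ramanujan square complexes. The threshold $\alpha=1$ is sharp, since for $\alpha\le1$ any two users in a stationary state have identical or disjoint profiles. Finally, we show that the line $\beta=1$, previously proposed as the ideal regime, does not sustain personalization: for every finite $\alpha$ and every finite system, all users almost surely converge to the same profile.

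## I. Introduction

Online platforms learn from clicks that their own recommendations have helped to produce. This feedback can go wrong in two opposite ways. It can enclose each user in a filter bubble [1], or it can make all users alike [2]. A theory of recommendation algorithms should say whether both outcomes can be avoided in the long run.

Early models in statistical physics represented the algorithm as a personalized field acting on a voter model [3]. More recently, the loss of differences between users has been analyzed for embeddings trained on popularity-biased data [4]. Bellina, Castellano, Pineau, Iannelli and De Marzo [5] studied user–user collaborative filtering itself, with two exponents that weight similar users and popular items. By stability calculations and simulations they found a disordered, a consensus and a polarized phase, none of which gives useful recommendations. They concluded that there is no fourth stable phase, and that personalization without filter bubbles should be sought on the boundary $\beta=1$ of the disordered phase.

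The model is a system of interacting Pólya urns. Such systems are well understood when the interaction weights are fixed. Linear reinforcement leads to synchronization [6,7], while nonlinear reinforcement with weak coupling can support distinct interior limits [8,9]. In collaborative filtering the weights depend on the state. Two users who approach each other attract more strongly, and two who separate stop interacting. Both effects work against partial overlap, and the results for fixed weights do not apply. A related map, matrix multiplication followed by an entrywise power, is used for this very reason to split graphs into clusters [10].

In this paper we prove that partial overlap can nevertheless be stable, and that it appears at the other boundary of the phase diagram, $\alpha=1$. For $\beta>2$ and $\alpha$ slightly larger than $1$ we construct very large systems with an attracting state that is personalized and diverse (Theorem 1). We also prove that no finite system converges to distinct, overlapping profiles if $\alpha\le1$ or $\beta\le1$ (Proposition 1 and Theorem 2). The latter case includes the standard algorithm $\alpha=\beta=1$.

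The stable states are carried by arithmetic quotients of a product of two trees [11,12,13]. What we need from these graphs is expansion of the random walk between parallel edges. Walks of this kind also play a central role in the locally testable codes of Ref. [14]. To our knowledge they have not been used before to stabilize a model of opinions or recommendations.

## II. Definition of the model

There are $N$ users and $M$ items. The rating $r_{ui}$ starts from $r_0>0$ and increases by one whenever user $u$ clicks on item $i$. We write $\tau_u=\sum_i r_{ui}$ and call the probability vector $x_u=(r_{ui}/\tau_u)_i$ the *profile* of $u$. At each step $n$ a uniformly chosen user $u$ clicks on item $i$ with probability

$$
F_{ui}(x)=\sum_v W_{uv}\,\phi_i(x_v),\qquad
W_{uv}=\frac{s_{uv}^\alpha}{\sum_w s_{uw}^\alpha},\qquad
\phi_i(x_v)=\frac{x_{vi}^\beta}{\sum_j x_{vj}^\beta}. \tag{1}
$$

Here $s_{uv}=x_u\cdot x_v/(|x_u||x_v|)$ is the cosine similarity. This is the model of Ref. [5]. Throughout, $0<\alpha,\beta<\infty$.

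A click of $u$ on $i$ changes $x_u$ by $(\mathbf e_i-x_u)/(\tau_u+1)$. Comparing $1/(\tau_u+1)$ with $N/(n+1)$ gives

$$
x(n+1)=x(n)+\frac{F(x(n))-x(n)}{n+1}+\xi(n). \tag{2}
$$

The error $\xi(n)$ is the sum of two terms. One is a martingale difference of size $O(1/n)$. The other is $O(n^{-4/3})$ whenever $|\tau_u(n)-n/N|\le n^{2/3}$ for all $u$. By Hoeffding's inequality and the Borel–Cantelli lemma, $\sum_n\xi(n)$ converges almost surely. Hence, almost surely, if $x(n)$ converges then its limit is a *stationary state*, that is, a solution of $F(x)=x$.

In disorder and consensus all users share one profile. In polarization any two users have identical or disjoint profiles. We call a state **mixed** if some two users have different profiles whose supports intersect.

## III. Behavior for weak similarity bias

**Lemma 1.** *In a stationary state, the supports of any two profiles are equal or disjoint.*

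*Proof.* If the supports of $x_u$ and $x_v$ intersect, then $W_{uv}>0$. So $x_u=F_u(x)$ is positive wherever $x_v$ is. Now exchange $u$ and $v$. ∎

**Proposition 1.** *If $\alpha\le1$, then for all $\beta$, $N$ and $M$ no stationary state is mixed.*

*Proof.* Let $C$ be a class of users with a common support, as in Lemma 1. Let $s_*>0$ be the smallest similarity in $C$, attained by $u,v$. Suppose that $s_*<1$, and put $\lambda=s_*^\alpha\in[s_*,1)$. The vectors

$$
f=\sum_{w\in C}s_{uw}^\alpha\phi(x_w),\qquad g=\sum_{w\in C}s_{vw}^\alpha\phi(x_w)
$$

are proportional to $x_u$ and $x_v$. All their coefficients lie in $[\lambda,1]$, so $(f_i-\lambda g_i)(g_i/\lambda-f_i)\ge0$. Summing over $i$, as in the Pólya–Szegő inequality, we get

$$
(\lambda+\lambda^{-1})\,f\cdot g\ge|f|^2+|g|^2\ge2|f||g|.
$$

Therefore $s_*\ge2\lambda/(1+\lambda^2)>\lambda\ge s_*$, a contradiction. Thus all profiles in $C$ coincide. ∎

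## IV. Phase diagram and the mixed phase

### A. The fourth phase

For $\beta>2$ the obstruction of Proposition 1 disappears as soon as $\alpha$ exceeds $1$.

**Theorem 1.** *Fix $\beta_0>2$ and $\varepsilon>0$. There is $\alpha_0>1$ such that, whenever $1<\alpha<\alpha_0$ and $\beta\ge\beta_0$, the following holds for infinitely many $N$. The model with $N$ users and $M=N$ items has a stationary state $x^*$ with these properties.*

- ***Diversity:*** *$0<x^*_{ui}\le\varepsilon$ for all $u$ and $i$.*
- ***Personalization:*** *$\frac12\sum_i|x^*_{ui}-x^*_{vi}|\ge1-\varepsilon$ for all $u\ne v$.*
- ***Collaboration:*** *$0<W_{uv}\le\varepsilon$ for all $u$ and $v$, including $v=u$.*
- ***Stability:*** *the Jacobian of $F$ at $x^*$ has spectral radius smaller than $1$.*

*For every $r_0>0$, the process converges to $x^*$ with positive probability. Moreover, $x^*$ has a neighborhood with the following property. Conditionally on reaching it at a moment when each user has made $t$ clicks, the probability of converging to $x^*$ tends to $1$ as $t\to\infty$.*

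The collaboration property separates this state from the independent urns obtained at $\alpha=\infty$. Here almost all of the weight in a user's recommendation comes from other users. The stability analysis of Ref. [5] does not detect $x^*$, because it tests profiles that are uniform on a set of items.

The next two subsections explain the mechanism. The complete proof is in Appendices A–D.

### B. Stationary solutions on a tree

We identify both users and items with the vertices of a graph, so that each user has a favorite item, and we use the coordinates $y_{uv}=x_{uv}/x_{uu}$. In these coordinates $F$ becomes

$$
\mathcal F(y)_{uv}=\frac{(a\Phi)_{uv}}{(a\Phi)_{uu}},\qquad
a_{uv}=s_{uv}^\alpha,\qquad
s_{uv}=\frac{(yy^{\mathsf T})_{uv}}{\sqrt{Z_uZ_v}},\qquad
\Phi_{uv}=\frac{y_{uv}^\beta}{\sum_w y_{uw}^\beta}, \tag{3}
$$

where $Z_u=\sum_w y_{uw}^2$. Put $\delta=\alpha-1$.

On the $(D+1)$-regular tree $\mathcal T_D$, let $y_{uv}=D^{-j/2}f_j$ for vertices at distance $j$. Raising similarities to the power $\alpha$ damps distance $j$ by roughly $\theta^j$, where $\theta=D^{-\delta/2}$. To leading order,

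$$
f_1\mapsto\theta\,\frac{2f_1(1+f_2)}{1+f_1^2},\qquad f_2\mapsto\theta^2(2f_2+f_1^2).
$$

Choose $D$ so that $2\theta\approx1+c^2/2$, with $c$ small. There is then a fixed point $f_1\approx c$, $f_2\approx c^2/2$. The normalization of the cosine similarity is what stops the growth of $f_1$.

### C. Stability analysis

The normalization supplies only one restoring force per vertex. It cannot stop the many edges at a vertex from competing with each other.

We therefore take the product of the solutions on two trees and transfer it to a finite quotient of $\mathcal T_p\times\mathcal T_q$. Each edge now lies in many squares. After the faster variables are eliminated, a perturbation $k$ of the edge weights evolves to second order in $c$ as

$$
k\mapsto k-\frac{c^2}{2}\,(I-P+Q)\,k. \tag{4}
$$

The operator $P$ averages over the opposite edges of the squares containing a given edge. The operator $Q\ge0$ comes from the normalization and equals $2$ on constants. If the walk $P$ has a spectral gap, then $I-P$ controls all the other perturbations. Arithmetic quotients have such a gap.

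## V. Critical recommendations

At $\alpha=\infty$ and $\beta=1$ the users are independent Pólya urns and keep different profiles forever. Ref. [5] found similar behavior in simulations at finite $\alpha$. In a fixed finite system this behavior is transient.

**Theorem 2.** *Let $N,M\ge2$, $r_0>0$ and $0<\alpha<\infty$. Almost surely:*

1. *if $\beta<1$, then $x_{ui}(n)\to1/M$ for all $u$ and $i$;*
2. *if $\beta=1$, then all profiles converge to one random probability vector, whose entries are all positive.*

The proof is in Appendix E. Its main point is that the similarities cannot decay to zero.

The theorem gives no rate of convergence, and the common profile may well be broadly distributed. It is therefore compatible with the simulations of Ref. [5]. It does show that the critical line avoids filter bubbles only by eventually giving everyone the same recommendations.

## VI. Conclusions

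User–user collaborative filtering can sustain personalization without filter bubbles. The results above give the following picture.

- For $\alpha\le1$ or $\beta\le1$, convergence to a mixed state has probability zero in every finite system.
- For $\beta>2$ and $\alpha$ just above $1$, infinitely many systems have attracting mixed states, with arbitrarily strong diversity and personalization as $\alpha\to1$.

Theorem 1 is an existence result. The constant $\alpha_0$ is not explicit, the degrees of the graphs grow exponentially in $1/(\alpha-1)$, and $N$ is far larger still. We do not claim that the mixed phase is a likely outcome of a cold start, although suitable initial ratings lead to it with high probability. It remains open whether stable mixed states exist for $1<\beta\le2$, for $\alpha$ far from $1$, or in systems of practical size.

## Appendix A: The solution on a tree

In Appendices A–D, $c>0$ is a small absolute constant, and constants in $O(\cdot)$ are absolute unless stated otherwise. We choose $c$ first, then $\delta$ small, and finally the radius $R$ of Appendix B large. The symbol $o(1)$ denotes a quantity that the last two choices make arbitrarily small, uniformly in $\beta\ge\beta_0$. Set

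$$
\theta_*=\tfrac12\left(1+\tfrac{c^2}2\right),\qquad X=\theta_*^{-2/\delta},\qquad E_j=\frac1{\sqrt{j!}}.
$$

For an integer $D\in[X,4X]$, the number $\theta=D^{-\delta/2}$ satisfies $\theta_*-o(1)\le\theta\le\theta_*\le0.51$.

We represent a radial kernel on $\mathcal T_D$ by the sequence $f$ for which its value at distance $j$ is $D^{-j/2}f_j$. To multiply two kernels, classify the intermediate vertex by its projection $i$ on the geodesic and its distance $l$ from the geodesic. The product is represented by

$$
(f\star g)_j=\sum_{i=0}^j\sum_{l\ge0}\omega_{ijl}\,f_{i+l}\,g_{j-i+l}.
$$

Here $\omega_{ijl}=1$, except that for $l\ge1$ it equals $1-1/D$ when $0<i<j$, and $1+1/D$ when $j=0$.

Suppose that $0\le f_j\le\lambda^jE_j$ and $0\le g_j\le\nu^jE_j$, with $\lambda,\nu\le1$. From $(i+l)!\ge i!\,l!$ and Cauchy–Schwarz,

$$
(f\star g)_j\le6E_j\sum_i\binom ji^{1/2}\lambda^i\nu^{j-i}\le6\sqrt{j+1}\,(\lambda^2+\nu^2)^{j/2}E_j. \tag{A1}
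$$

If $f$ represents $y$, then $s$, $a$ and the entrywise power $y^\beta$ are represented by

$$
\sigma_j=\frac{(f\star f)_j}{(f\star f)_0},\qquad b_j=\theta^j\sigma_j^\alpha,\qquad g_j=D^{-j(\beta-1)/2}f_j^\beta,
$$

and $\mathcal F(y)$ is represented by $b\star g/(b\star g)_0$.

**Lemma 2.** *The map $\mathcal F$ has a radial fixed point in the set $K$ defined by*

$$
f_0=1,\qquad|f_1-c|\le c^2,\qquad\left|f_2-\tfrac{c^2}2\right|\le\tfrac32c^3,\qquad0\le f_j\le c^{5/2}E_j\quad(j\ge3).
$$

*At this point $\sigma_1=2c+O(c^2)$, $\sigma_2=2c^2+O(c^3)$, $b_1\ge c/2$, $b_j\le E_j$, and*

$$
\sigma_j\le O(c)\sqrt{j+1}\,2^{j/2}E_j\le1\qquad(j\ge1). \tag{A2}
$$

*Proof.* Let $f\in K$. The product formula gives

$$
\begin{aligned}
(f\star f)_0&=1+f_1^2+O(c^4)+o(1),\\
(f\star f)_1&=2f_1(1+f_2)+O(c^{9/2}),\\
(f\star f)_2&=2f_2+f_1^2+O(c^{7/2}).
\end{aligned}
$$

Split $f$ into its parts with index $0$, index $1$ and index at least $2$. The last two are bounded by $2cE_j$ and $c^2E_j$, and the square of the index-$1$ part vanishes for $j\ge3$. Hence (A1) gives

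$$
\sigma_j\le2f_j+O(c^3)\sqrt{j+1}\,2^{j/2}E_j\qquad(j\ge3).
$$

This proves the claims about $\sigma$. In particular $\sigma_1^\delta$ and $\sigma_2^\delta$ are $1+o(1)$.

Write $f_1=c+t_1$ and $f_2=c^2/2+t_2$. Absorbing the $o(1)$ terms, we obtain

$$
b_1-c=(1-2c^2)t_1+ct_2+O(c^{9/2}),\qquad b_2-\tfrac{c^2}2=\tfrac12t_2+\tfrac c2t_1+O(c^{7/2}).
$$

For small $c$ it follows that $|b_1-c|\le c^2-c^4/4$ and $|b_2-c^2/2|\le1.3\,c^3$. Since $\theta\sqrt2<3/4$, we also have

$$
b_j\le\left(2\theta^3c^{5/2}+O(c^3)\right)E_j\le\tfrac12c^{5/2}E_j\qquad(j\ge3),
$$

and $b_j\le O(1)(3/4)^jE_j$ for all $j$.

Finally, $g_0=1$ and $g_j\le D^{-1/4}4^{-j}E_j$ for $j\ge1$, once $D\ge256$. By (A1), $(b\star g)_j=b_j+o(1)E_j$ uniformly in $j$. So $\mathcal F$ maps $K$ into itself. The set $K$ is convex and compact in $\ell^2$, and the map is continuous by dominated convergence. Schauder's theorem gives the fixed point. ∎

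## Appendix B: Finite networks

By Bertrand's postulate, choose distinct primes $p,q\in[X,4X]$. In the product graph $\mathcal T_p\times\mathcal T_q$, call edges in the first direction *horizontal* and the others *vertical*.

For a function $k$ on horizontal edges, let $Pk$ be its average over the $q+1$ edges opposite to a given edge in a square. Define $P$ on vertical edges in the same way.

**Lemma 3.** *There are finite quotients $V=\Gamma\backslash(\mathcal T_p\times\mathcal T_q)$, with $N$ vertices, and integers $R\to\infty$ such that:*

1. *$\log N=O(R)$, with a constant depending on $p$ and $q$;*
2. *every nontrivial element of $\Gamma$ moves every vertex by more than $20R$;*
3. *on each of the two types of edges, the eigenvalue $1$ of $P$ is simple and all other eigenvalues are at most $1/2$.*

This is the known Ramanujan property of arithmetic cubical complexes [12], combined with the girth argument of Ref. [11]. We include the deduction from the classical facts.

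*Proof.* Let $\mathcal O$ be the ring of Hurwitz quaternions, and let $\Gamma_1$ be the group of elements of norm $1$ in $\mathcal O[1/pq]$. It embeds in $SL_2(\mathbb Q_p)\times SL_2(\mathbb Q_q)$ and so acts on the product of the two Bruhat–Tits trees. For a large prime $m$, let $\Gamma$ be its principal congruence subgroup of level $m$. We use three published facts.

- The group $\Gamma_1$ has finitely many orbits of vertices [13,15].
- The projection of $\Gamma$ to each of the two $SL_2$ factors is dense (strong approximation [15]).
- The quotient of $\mathcal T_q$ by a congruence subgroup of the norm-one group of $\mathcal O[1/q]$ is Ramanujan: its adjacency eigenvalues other than $\pm(q+1)$ have modulus at most $2\sqrt q$ ([12]; [13], Chapter 7). The same holds for $p$.

The index of $\Gamma$ is at most $m^3$, so $N\le C_{p,q}m^3$. Suppose that $\gamma\in\Gamma\setminus\{1\}$ moves the base vertex by $2i$ and $2j$ in the two factors. Then $p^iq^j\gamma$ lies in $\mathcal O$, is not a scalar, and is congruent to a scalar modulo $m$. Its norm $p^{2i}q^{2j}$ is therefore at least $m^2/4$. Since $\Gamma$ is normal in $\Gamma_1$ and there are finitely many orbits, every vertex is moved by at least a constant times $\log m$. This proves 1 and 2.

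The group $SL_2(\mathbb Q_p)$ is transitive on the edges of $\mathcal T_p$, with open stabilizers. By density, $\Gamma$ is transitive on them too. So the horizontal edges of $V$, joined when they are opposite in a square, form the graph $\Gamma_e\backslash\mathcal T_q$, where $\Gamma_e$ is the stabilizer of one edge of $\mathcal T_p$. This graph is connected, and $\Gamma_e$ is a congruence subgroup. Since $2\sqrt q/(q+1)\le1/2$, statement 3 follows. The vertical case is symmetric. ∎

Let $f$ and $f'$ be the fixed points of Lemma 2 for $D=p$ and $D=q$. Every operation in (3) respects tensor products. Hence the kernel with value $p^{-j/2}q^{-j'/2}f_jf'_{j'}$ at relative position $(j,j')$ is a fixed point on $\mathcal T_p\times\mathcal T_q$.

Set this kernel to zero for $j+j'>R$ and transfer it to $V$. Call the resulting symmetric matrix $y^0$. From now on $\|h\|=(\sum_{u,v}h_{uv}^2)^{1/2}$ for matrices on $V$.

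**Lemma 4.** *For fixed $\alpha$ and $\beta$, the quantity $\|\mathcal F(y^0)-y^0\|$ tends to zero faster than every power of $1/N$.*

*Proof.* The matrix $\mathcal F(y^0)$ has range at most $3R$. By Lemma 3 it can be computed on the covering graph. There $\mathcal F$ is Lipschitz near the fixed point for the row-sum norm on nonnegative radial kernels. Indeed, products are bounded in this norm, the two powers are Lipschitz on $[0,1]$, and all denominators are bounded below. The truncation removes a row sum of at most

$$
4\sum_{j+j'>R}p^{j/2}q^{j'/2}E_jE_{j'}\le\frac{C_{p,q}^{\,R}}{\sqrt{R!}}.
$$

Multiply by $\sqrt N$ and use $\log N=O(R)$. ∎

We also need a radial form of Haagerup's inequality [16]. On $\mathcal T_D$, the indicator kernel of distance $j$ has $\ell^2$ operator norm at most $(j+1)D^{j/2}$. To see this, orient the tree toward an end and apply Schur's test with weight $D^{\text{height}/2}$. For each $i$, the paths that go up $i$ steps and then down $j-i$ steps contribute at most $D^{j-i}D^{(2i-j)/2}=D^{j/2}$.

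Consequently, a nonnegative kernel $Y$ on $\mathcal T_p\times\mathcal T_q$ with values $p^{-j/2}q^{-j'/2}g_{jj'}$ has operator norm

$$
\|Y\|_{\rm cov}\le\sum_{j,j'}(j+1)(j'+1)\,g_{jj'}. \tag{B1}
$$

If $Y$ has range at most $2R$, the same bound holds on $V$ **provided that the input or the output is restricted to a ball of radius $3R$**. This follows from Lemma 3 and the symmetry of $Y$.

## Appendix C: Linear stability

Extend $\mathcal F$ to real matrices with unit diagonal by using $|s_{uv}|^\alpha$ and $|y_{uv}|^\beta$ in (3). Its derivative acts on the space $H$ of matrices with zero diagonal.

**Lemma 5.** *There is a norm on $H$, equivalent to $\|\cdot\|$ with constants depending only on $c$, in which $D\mathcal F(y^0)$ has operator norm at most $1-c^2/6$.*

*Proof.* All quantities below are evaluated at $y=y^0$. Write

$$
y=I+Y_1+Y_2+Y_3,
$$

where the last three terms are supported at distances $1$, $2$ and at least $3$. By (B1), their covering norms are $O(c)$, $O(c^2)$ and $O(c^{5/2})$, and $\|a\|_{\rm cov}=O(1)$. The number $Z_u=Z=1+2c^2+O(c^3)$ does not depend on $u$.

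We first treat the derivative $J$ of the map $y\mapsto a$. Put $\mu_{uv}=s_{uv}^\delta$ and $\zeta_u=\sum_wy_{uw}h_{uw}$. The matrix $Jh$ is symmetric with zero diagonal, and for $u\ne v$

$$
(Jh)_{uv}=\frac{\alpha\mu_{uv}}Z\Big[(yh^{\mathsf T}+hy)_{uv}-s_{uv}(\zeta_u+\zeta_v)\Big]. \tag{C1}
$$

By Lemma 2, $\mu_{uv}=\theta_*^d+o(1)$ at distances $d=1,2$. At larger distances $\mu_{uv}\le\theta_*^3+o(1)$, and $\mu_{uv}=0$ beyond distance $2R$. Let $\circ$ denote the entrywise product. Applying the local form of (B1) to each column gives

$$
\|\mu\circ(Y_ih)\|\le\|Y_i\|_{\rm cov}\|h\|, \tag{C2}
$$

and the same holds for $hY_i$. The rows of $y-I$ and of $s-I$ have Euclidean norm $O(c)$, the latter by (A2). So the last term of (C1) has norm $O(c^2)\|h\|$.

Let $H_1\subset H$ consist of the symmetric matrices supported on edges, and let $\Pi$ be the orthogonal projection onto $H_1$. For $k\in H_1$, let $Lk$ be the restriction of $\frac12(Y_1k+kY_1)$ to pairs at distance $2$. The local form of (B1) gives $\|L\|=O(c)$. Every $h\in H$ decomposes uniquely as

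$$
h=(k+Lk)+g,\qquad k\in H_1,\quad g\in H_1^\perp.
$$

We define $\|h\|_*=\|k\|+\sqrt c\,\|g\|$.

*Step 1: the component $g$.* The matrix $g+g^{\mathsf T}$ vanishes on edges. At larger distances $\alpha\mu/Z\le1/4+O(c^2)$. By (C1) and (C2),

$$
\|\Pi Jg\|=O(c)\|g\|,\qquad\|Jg\|\le\left(\tfrac12+O(c)\right)\|g\|.
$$

Hence $\|Jg\|_*\le\frac34\|g\|_*$ for small $c$.

*Step 2: the component $h=k+Lk$, away from edges.* Up to an error of norm $O(c^2)\|k\|$, the part of $Jh$ off the edges is supported at distance $2$, where it equals $\frac14(2Lk+2Lk)$. Thus

$$
\|(I-\Pi)Jh-Lk\|=O(c^2)\|k\|. \tag{C3}
$$

*Step 3: the component $h=k+Lk$, on edges.* The covering graph is bipartite, so $Y_1k$ vanishes on edges. Up to norm $O(c^{5/2})\|k\|$, the restriction of $yh$ to edges is therefore that of $k+Y_2k+Y_1Lk$.

Let $\kappa_u$ and $\kappa'_u$ be the sums of $k$ over the horizontal and the vertical edges at $u$. Put

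$$
y_1=f_1/\sqrt p,\qquad y_1'=f_1'/\sqrt q,\qquad y_2=f_2/p.
$$

For a horizontal edge $uv$, summing over the neighbors of $v$ gives

$$
(Y_2k)_{uv}=y_2(\kappa_v-k_{uv})+y_1y_1'\kappa_v'.
$$

For a horizontal neighbor $w\ne v$ of $u$, we have $(Lk)_{wv}=\frac12y_1(k_{wu}+k_{uv})$. For a vertical neighbor $w$, let $w'$ complete the square $u,w,w',v$. Then

$$
(Lk)_{wv}=\tfrac12y_1'(k_{uv}+k_{ww'})+\tfrac12y_1(k_{wu}+k_{w'v}).
$$

Summing over $w$,

$$
(Y_1Lk)_{uv}=\tfrac12y_1^2\big(\kappa_u+(p-1)k_{uv}\big)+\tfrac12y_1'^2(q+1)(k+Pk)_{uv}+\tfrac12y_1y_1'(\kappa_u'+\kappa_v').
$$

The contribution of $hy$ is obtained by exchanging $u$ and $v$.

The maps sending $k$ to $(\kappa_u+\kappa_v)/p$ and to $(\kappa'_u+\kappa'_v)/\sqrt{pq}$ have norm $O(1)$. Since $s_{uv}=2y_1(1+O(c))$, the last term of (C1) is, up to norm $O(c^3)\|k\|$,

$$
s_{uv}(\zeta_u+\zeta_v)=2y_1^2(\kappa_u+\kappa_v)+2y_1y_1'(\kappa_u'+\kappa_v').
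$$

The terms containing $\kappa'$ cancel in (C1). Define $(Qk)_{uv}=(\kappa_u+\kappa_v)/(p+1)$, and use $f_1,f_1'=c+O(c^2)$ and $f_2=c^2/2+O(c^3)$. The bracket in (C1) becomes

$$
2k+c^2(2k+Pk-Qk)+O(c^{5/2})\|k\|.
$$

On edges the prefactor is $\alpha\mu/Z=\frac12(1-\frac32c^2)+O(c^3)$. The calculation for vertical edges is the same with $p$ and $q$ exchanged. We obtain

$$
\Pi Jh=k-\frac{c^2}2(I-P+Q)k+O(c^{5/2})\|k\|, \tag{C4}
$$

which is the precise form of (4).

Both $P$ and $Q$ are symmetric and preserve each type of edge. On horizontal edges, $\sum_ek_e(Qk)_e=\sum_u\kappa_u^2/(p+1)$, so $0\le Q\le2$, and likewise on vertical edges. On the constants of either type, $I-P+Q=2$. On their orthogonal complement, $I-P\ge1/2$ by Lemma 3. Therefore $\frac12\le I-P+Q\le4$.

By (C4) and $\|L\|=O(c)$, we have $L\Pi Jh=Lk+O(c^3)\|k\|$. Together with (C3) this gives

$$
\|Jh\|_*\le\left(1-\tfrac{c^2}4+O(c^{5/2})\right)\|k\|.
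$$

Combining this with Step 1, $J$ has operator norm at most $1-c^2/5$ for $\|\cdot\|_*$.

*Step 4: the popularity bias.* It remains to prove that $D\mathcal F(y^0)-J$ has norm $o(1)$. Let $\eta=o(1)$ be the largest off-diagonal entry of $y$. Since $\beta\ge\beta_0>2$, we have $\beta\eta^{\beta-2}=o(1)$.

The symmetric matrix $\Phi-I$ has absolute row sums at most $2\eta^{\beta-2}(Z-1)$, so its operator norm is $o(1)$. With $S=\sum_wy_{uw}^\beta\ge1$, the derivative of $\Phi$ in the direction $h$ is

$$
\dot\Phi=\hat h-\operatorname{diag}(\nu)\Phi,\qquad\hat h_{uv}=\frac\beta S\,y_{uv}^{\beta-1}h_{uv},\qquad\nu_u=\sum_v\hat h_{uv}.
$$

Here $\|\hat h\|\le\beta\eta^{\beta-1}\|h\|$. By Cauchy–Schwarz, $|\nu|\le\beta\eta^{\beta-2}\sqrt{Z-1}\,\|h\|$.

Each column of $\hat h$ is supported in a ball of radius $R$, so the local form of (B1) gives $\|a\hat h\|=o(1)\|h\|$. The columns of $a$ have norm $O(1)$, so $\|a\operatorname{diag}(\nu)\Phi\|=o(1)\|h\|$. Hence $G=a\Phi$ has derivative $\dot G=Jh+o(1)\|h\|$.

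Finally, $G_{uu}=1+o(1)$, the rows of $G$ have norm $O(1)$, and $Jh$ has zero diagonal. The derivative of $G_{uv}/G_{uu}$ is therefore $Jh+o(1)\|h\|$. ∎

## Appendix D: Proof of Theorem 1

Fix $\beta\ge\beta_0$ and $\delta<1$ small enough for the preceding lemmas, and let $N$ grow along the family of Lemma 3.

*The exact solution.* On the unit ball around $y^0$, the extended map $\mathcal F$ is a composition of a bounded number of elementary operations. These are sums of at most $N$ terms, products, the powers $|\cdot|^\alpha$ and $|\cdot|^\beta$, square roots of numbers at least $1$, and divisions by numbers at least $(2^\beta N)^{-1}$. For the last point, note that $G_{uu}\ge\Phi_{uu}$. So there is a constant $C$, independent of $N$, such that for large $N$

$$
\|D\mathcal F(y)-D\mathcal F(y^0)\|_{\rm op}\le N^C\|y-y^0\|^\delta.
$$

Choose $A>(C+1)/\delta$. By Lemma 5, on the ball $\|y-y^0\|_*\le N^{-A}$ the derivative has norm at most $1-c^2/7$. By Lemma 4, $\mathcal F$ maps this ball into itself. It therefore has a fixed point $y^*$ there, at which the spectral radius of $D\mathcal F$ is smaller than $1$.

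The values of $\mathcal F$ are nonnegative, so $y^*\ge0$. Normalizing its rows gives a stationary state $x^*$. Adjacent users have intersecting supports and $V$ is connected. By Lemma 1 all supports coincide, and since $x^*_{uu}>0$ for every $u$, all entries of $x^*$ are positive. The change of coordinates from $x$ to $y$ is smooth near $x^*$, which proves stability.

*Diversity and collaboration.* The entries of $y^*$ are at most $2$, and those of $a$ are at most $1$. The horizontal neighbors alone contribute at least $c\sqrt p/3$ to each row sum of both matrices. Hence $x^*_{ui}$ and $W_{uv}$ are $O(1/(c\sqrt p))$, which is below $\varepsilon$ for small $\delta$.

*Personalization.* Let $x^0$ be obtained by normalizing the rows of $y^0$. Its rows differ from those of $x^*$ by $o(1)$ in $\ell^1$. If $u$ and $v$ are at distance greater than $2R$, then $x^0_u$ and $x^0_v$ have disjoint supports.

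Otherwise, lift both supports to the covering graph. Suppose that $u$ and $v$ have different first coordinates $u_1\ne v_1$, the other case being symmetric. Delete the first edge of the path from $u_1$ to $v_1$, and let $B$ consist of the vertices whose first coordinate remains connected to $u_1$.

In the first coordinate, the complement of $B$ is one of the $p+1$ branches at $u_1$, and $B$ lies within one branch at $v_1$. By radial symmetry,

$$
x^0_u(B)-x^0_v(B)\ge1-\frac2{p+1}.
$$

This gives the required bound for small $\delta$.

*Convergence of the process.* This is a standard argument in stochastic approximation [17]. By stability there are a norm and constants $\rho>0$, $0<\gamma<1$ such that

$$
\|F(x)-x^*\|\le(1-\gamma)\|x-x^*\|\qquad\text{whenever }\|x-x^*\|\le\rho.
$$

Suppose that at step $n_0=Nt$ each user has made $t$ clicks and $\|x(n_0)-x^*\|\le\rho/4$. Let $\Xi(n)=\sum_{k\ge n}\xi(k)$, with $\xi$ as in (2). By the inequalities of Hoeffding and Doob,

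$$
\sup_{n\ge n_0}\|\Xi(n)\|\le\gamma\rho/4
$$

with conditional probability tending to $1$ as $t\to\infty$, uniformly in $x(n_0)$.

Put $z(n)=x(n)+\Xi(n)$. As long as $\|x(n)-x^*\|\le\rho$, Eq. (2) gives

$$
\|z(n+1)-x^*\|\le\Big(1-\frac\gamma{n+1}\Big)\|z(n)-x^*\|+\frac{2\|\Xi(n)\|}{n+1}.
$$

On the event above, induction yields $\|z(n)-x^*\|\le\rho/2$ and $\|x(n)-x^*\|\le\rho$ for all $n\ge n_0$. Since $\Xi(n)\to0$, the same inequality gives $x(n)\to x^*$.

Because $r_0>0$, every finite sequence of clicks has positive probability. For large $t$, some such sequence gives each user $t$ clicks and ends within $\rho/4$ of $x^*$. This completes the proof. ∎

## Appendix E: Proof of Theorem 2

Fix $u$ and $i$. Let $\chi_n$ be the indicator that $u$ is selected at the next step, and $\psi_n$ the indicator that $u$ is selected and clicks on $i$. Put $\gamma_u=1/(N\tau_u)$, so that $\gamma_u(n)\sim1/n$ almost surely. Then

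$$
\log\frac{x_{ui}(n+1)}{x_{ui}(n)}=\gamma_u\Big(\frac{F_{ui}}{x_{ui}}-1\Big)+e_{ui}(n), \tag{E1}
$$

where

$$
e_{ui}(n)=\frac{\psi_n-F_{ui}/N}{r_{ui}}-\frac{\chi_n-1/N}{\tau_u}+O\Big(\frac{\psi_n}{r_{ui}^2}+\frac{\chi_n}{\tau_u^2}\Big).
$$

The series $\sum_nr_{ui}(n)^{1/3}e_{ui}(n)$ converges almost surely. Indeed, $r_{ui}$ increases by one whenever $\psi_n=1$, and $\tau_u\ge r_{ui}$ increases by one whenever $\chi_n=1$. So the martingale part has total variance at most $4\sum_k(r_0+k)^{-4/3}$, and the remainder is absolutely summable. By Abel summation,

$$
\Xi_{ui}(n)=\sum_{k\ge n}e_{ui}(k)=O\big(r_{ui}(n)^{-1/3}\big).
$$

From here on, constants may be random.

For $\beta\le1$ we have $\sum_jx_{uj}^\beta\le M^{1-\beta}$. Since $W_{uu}\ge1/N$, it follows that $F_{ui}\ge bx_{ui}$ with $b=M^{\beta-1}/N$. Then (E1) gives $r_{ui}(n)\ge n^{b-o(1)}$, and hence $\Xi_{ui}(n)=O(n^{-b/4})$.

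**Lemma 6.** *Let $S$ be a set of pairs $(u,i)$, and let $m_n=\min_Sx_{ui}(n)$. Suppose that $F_{ui}(x(n))\ge m_ne^{g_n}$ on $S$, with $g_n\ge0$. Then almost surely $m_n$ has a positive limit and $\sum_ng_n/n<\infty$.*

*Proof.* Set $z_{ui}=\log x_{ui}+\Xi_{ui}$ and $\underline z=\min_Sz_{ui}$. By (E1) and the inequality $t-1\ge\log t$, for large $n$ and $(u,i)\in S$,

$$
z_{ui}(n+1)\ge(1-\gamma_u)z_{ui}(n)+\gamma_u\big(\underline z(n)+g_n\big)-O(n^{-1-b/4}).
$$

Therefore

$$
\underline z(n+1)\ge\underline z(n)+\frac{g_n}{2n}-O(n^{-1-b/4}).
$$

The sequence $\underline z(n)$ is bounded above, so it converges to a finite limit and $\sum_ng_n/n<\infty$. Since $\underline z(n)-\log m_n\to0$, the lemma follows. ∎

*The case $\beta<1$.* Let $S$ contain all pairs. Then $m_n\le1/M$ and $F_{ui}\ge M^{\beta-1}m_n^\beta$. Lemma 6 applies with $g_n=-(1-\beta)\log(Mm_n)$. This sequence converges, and its limit must be zero. Thus $m_n\to1/M$, which forces every $x_{ui}$ to tend to $1/M$.

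*The case $\beta=1$.* Fix $i$ and let $S$ contain the pairs $(u,i)$ for all $u$. Put $d_n=\max_ux_{ui}-m_n$ and $w_n=\min_{u,v}W_{uv}$. Then

$$
F_{ui}\ge m_n+w_nd_n\ge m_n(1+w_nd_n).
$$

By Lemma 6, $m_n$ has a positive limit and $\sum_nw_nd_n/n<\infty$.

Now $s_{uv}\ge x_{ui}x_{vi}\ge m_n^2$, so $w_n\ge m_n^{2\alpha}/N$ stays away from zero. Hence $\sum_nd_n/n<\infty$. Since $|d_{n+1}-d_n|=O(1/n)$, this forces $d_n\to0$. All the $x_{ui}$ therefore converge to the same positive limit, and this holds for every item $i$. ∎
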